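# ON LOWER BOUNDS FOR THE BIFURCATION OF MINIMIZERS IN REGULARIZATIONS WITH SIGN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lämmel and Shikhman observed that the sign-type regularization of mathematical programs with complementarity constraints (MPCC) can split one minimizer into two minimizers and a saddle point. We ask whether a better choice of sign constraints prevents this. We consider regularizations by smooth inequality and sign constraints in the original variables, which may couple the complementarity pairs arbitrarily. They are required to approximate the MPCC feasible set continuously, to satisfy the tailored LICQ uniformly, and to share, for all $C^1$ objectives, the known convergence properties of the sign-type regularization. Near a point with MPCC-LICQ and $p$ biactive pairs, every such regularization has $p$ simultaneously biactive sign constraints. Suppose that the point is a nondegenerate minimizer, and that the pairs are regularized separately or at most one pair is non-biactive. Then it splits into at least $3^p$ T-stationary points, among them at least $2^p$ local minimizers. The sign-type regularization attains both bounds if no MPCC multiplier vanishes. For two non-biactive pairs, we construct a coupled regularization under which a nondegenerate minimizer does not split.

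**Keywords.** Bifurcation; Complementarity constraints; Lebesgue covering theorem; Mountain pass; Regularization; Sign constraints.

## 1. Introduction

We are concerned with regularizations of the mathematical program with complementarity constraints

$$\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad x\in\mathscr M$$

with

$$\mathscr M=\{x\in\mathbb R^n \mid F_{1,j}(x)\cdot F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\dots,\kappa\},$$

where all functions are of class $C^2$. Kadrani, Dussault, and Benchakroun [5] replace $\mathscr M$, for small $t>0$, by

$$\mathscr M^t=\{x \mid F_{1,j}(x)\ge -t,\ F_{2,j}(x)\ge -t,\ (F_{1,j}(x)-t)(F_{2,j}(x)-t)\le0,\ j=1,\dots,\kappa\}.$$

Lämmel and Shikhman [8] treat this *sign-type regularization* as a mathematical program with sign constraints (MPSiC), that is, with constraints of the form $H\cdot G\le0$. Under MPCC-LICQ, they prove that it has two good properties. It satisfies the MPSiC-tailored LICQ, and its T- and M-stationary points have C- and M-stationary limits, respectively. They also find a drawback. In [8, Examples 4.2 and 4.3], a nondegenerate minimizer stably splits into two minimizers and a saddle point.

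It is natural to blame the particular formula. One might hope to remove the bifurcation by bending the sign constraints, by adding further ones, or by aggregating many complementarity pairs into a single sign constraint. We therefore ask: *is the bifurcation already a consequence of the two good properties?*

We call a family of MPSiC feasible sets *admissible* if it approximates $\mathscr M$ continuously, satisfies MPSiC-LICQ uniformly in $t$, and has the above convergence properties for all $C^1$ objectives (Definition 3.2). The number and the form of its constraints are arbitrary. Let $\bar x\in\mathscr M$ satisfy MPCC-LICQ and have $p\ge1$ biactive pairs. For all small $t$, we obtain the following results.

- Every admissible regularization has a feasible point near $\bar x$ at which $p$ sign constraints are biactive (Theorem 4.1). In particular, the $p$ pairs cannot be aggregated into fewer than $p$ sign constraints.
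- Let $\bar x$ be a nondegenerate minimizer. Assume that the pairs are regularized separately, or that at most one pair is non-biactive at $\bar x$. Then, for $i=0,\dots,p$, there are at least $\binom pi2^{p-i}$ T-stationary points near $\bar x$ with exactly $i$ biactive sign constraints. For $i=0$ we obtain $2^p$ local minimizers (Theorem 5.1).
- If, moreover, no multiplier of $\bar x$ vanishes, the sign-type regularization attains all these numbers (Theorem 5.2).
- The restriction on non-biactive pairs is sharp. With two of them, an admissible regularization may have just one T-stationary point (Example 5.2).

Let us relate this to earlier work. The Scholtes regularization [12] generically causes no bifurcation [9], but the limits of its Karush-Kuhn-Tucker (KKT) points are in general only C-stationary. Kanzow and Schwartz [6] pointed out that $\mathscr M^t$ is almost disconnected. Their own scheme avoids this and has M-stationary limits, but it may violate LICQ. The recent disjunctive regularization [10] combines a tailored LICQ, M-stationary limits, and generic preservation of indices by using nonsmooth max-type constraints. Theorem 5.1 shows that no admissible scheme with sign constraints achieves this combination for all problems. The study of inexact solutions in [7] and the general framework in [1] derive convergence properties from the form of a scheme. We argue in the opposite direction, from convergence properties to the structure of the scheme. We are not aware of earlier bounds of this kind for a whole class of regularizations.

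The proofs combine a sign rule for limiting multipliers with two classical tools: the deformation argument of nonlinear programming, cf. [3], and Lebesgue's covering theorem [2].

Section 2 collects what we need on MPSiC. Admissible regularizations and the sign rule are treated in Section 3. Section 4 contains the topological argument, and Section 5 the results on bifurcation.

Differentials are row vectors, and $\|\cdot\|$ is the Euclidean norm.

## 2. Mathematical Programs with Sign Constraints

Following [8], we consider feasible sets

$$\mathscr S=\{x\in\mathbb R^n\mid g_i(x)\ge0,\ i\in I,\ \ H_m(x)\cdot G_m(x)\le0,\ m=1,\dots,k\}$$

given by finitely many $C^2$ functions. The *active gradients* at $x\in\mathscr S$ are the differentials of those functions $g_i,H_m,G_m$ which vanish at $x$. *MPSiC-LICQ* means that they are linearly independent. The index set of *biactive* sign constraints is

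$$b(x)=\{m\mid H_m(x)=G_m(x)=0\}.$$

Every other active constraint is locally an inequality. Its *inner normal* is

- $Dg_i(x)$ if $g_i(x)=0$,
- $-\operatorname{sign}(G_m(x))\,DH_m(x)$ if $H_m(x)=0\ne G_m(x)$,
- $-\operatorname{sign}(H_m(x))\,DG_m(x)$ if $G_m(x)=0\neq H_m(x)$.

We list the inner normals at $x$ as $n_1,\dots,n_l$.

**Definition 2.1** (Stationarity for MPSiC, [8]). A point $x\in\mathscr S$ is *W-stationary* for a $C^1$ objective $\varphi$ if

$$D\varphi(x)=\sum_{i=1}^l\mu_in_i+\sum_{m\in b(x)}\big(\zeta_{H,m}DH_m(x)+\zeta_{G,m}DG_m(x)\big),\qquad \mu_i\ge0.$$

It is *T-stationary* if, in addition, $\zeta_{H,m}\zeta_{G,m}\ge0$ for all $m\in b(x)$. It is *S-stationary* if all $\zeta_{H,m},\zeta_{G,m}$ vanish.

The S-stationary points are the KKT points of MPSiC viewed as a nonlinear program, and we use the latter name. Under MPSiC-LICQ, the multipliers are unique, and local minimizers are KKT points [8, Theorem 2.1].

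For a $C^2$ objective, a T-stationary point is *nondegenerate* if MPSiC-LICQ holds, no multiplier vanishes, and the Hessian of the Lagrange function is nonsingular on the common kernel of the active gradients. Its *T-index* is $|b(x)|$ plus the number of negative eigenvalues of this restricted Hessian.

We now decompose $\mathscr S$ into feasible sets of ordinary nonlinear programs.

**Definition 2.2** (Pieces and branches). For $\tau\in\{-1,0,1\}^k$, the *piece* $\mathscr S_\tau$ is given by $g_i\ge0$, $i\in I$, and

$$\tau_mH_m\ge0,\ \ \tau_mG_m\le0\quad\text{if }\tau_m\ne0,\qquad H_m=G_m=0\quad\text{if }\tau_m=0.$$

It is a *branch* if $\tau$ has no zero entry.

For $x\in\mathscr S$, we have $H_m(x)=G_m(x)$ exactly if $m\in b(x)$. Moreover,

$$x\in\mathscr S_\tau\iff \operatorname{sign}\big(H_m(x)-G_m(x)\big)\in\{0,\tau_m\}\ \text{ for all }m. \tag{2.1}$$

**Lemma 2.1** (KKT points of pieces). *Let MPSiC-LICQ hold at $x\in\mathscr S_\tau$. Then $\mathscr S_\tau$ satisfies the usual LICQ at $x$. If $x$ is a KKT point of $\varphi$ on $\mathscr S_\tau$, then it is W-stationary on $\mathscr S$, and*

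$$\zeta_{H,m}\zeta_{G,m}\le0\quad\text{for all }m\in b(x)\text{ with }\tau_m\ne0.$$

*Proof.* Up to signs, the active gradients of $\mathscr S_\tau$ and $\mathscr S$ coincide. For $m\notin b(x)$, an active inequality of $\mathscr S_\tau$ has the orientation of the inner normal. For $m\in b(x)$ with $\tau_m\ne0$, the KKT conditions give $\tau_m\zeta_{H,m}\ge0\ge\tau_m\zeta_{G,m}$. □

## 3. Admissible Regularizations of MPCC

For $x\in\mathscr M$, we put

$$\mathscr A(x)=\{(i,j)\mid F_{i,j}(x)=0\},\qquad a_{00}(x)=\{j\mid F_{1,j}(x)=F_{2,j}(x)=0\}.$$

The pairs $j\in a_{00}(x)$ are *biactive*. *MPCC-LICQ* means that the vectors $DF_{i,j}(x)$, $(i,j)\in\mathscr A(x)$, are linearly independent. Assume this, and denote their span by $N^W(x)$. Each $c\in N^W(x)$ has a unique representation

$$c=\sum_{(i,j)\in\mathscr A(x)}\rho_{i,j}(c)\,DF_{i,j}(x).$$

For $j\in a_{00}(x)$, we write $\rho_j(c)=(\rho_{1,j}(c),\rho_{2,j}(c))$.

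**Definition 3.1** (Stationarity for MPCC). Consider the closed cones

$$\begin{aligned}
N^C(x)&=\{c\in N^W(x)\mid \rho_{1,j}(c)\rho_{2,j}(c)\ge0\text{ for all }j\in a_{00}(x)\},\\
N^M(x)&=\{c\in N^W(x)\mid \rho_{1,j}(c),\rho_{2,j}(c)>0\text{ or }\rho_{1,j}(c)\rho_{2,j}(c)=0\text{ for all }j\in a_{00}(x)\}.
\end{aligned}$$

The point $x$ is *W-, C-, or M-stationary* for $\varphi$ if $D\varphi(x)$ lies in $N^W(x)$, $N^C(x)$, or $N^M(x)$, respectively. Its multipliers are the numbers $\rho_{i,j}(D\varphi(x))$.

A C-stationary point of $f$ is *nondegenerate* [4] if MPCC-LICQ holds, the biactive multipliers do not vanish, and the Hessian of the Lagrange function is nonsingular on the common kernel of the active gradients. Its *C-index* is the number of negative eigenvalues of this restricted Hessian plus the number of biactive pairs with negative multipliers. A nondegenerate local minimizer is strict, and its biactive multipliers are positive, cf. [4, 11]. Condition *NDC4* of [9] requires that the non-biactive multipliers do not vanish either. Nondegeneracy and NDC4 are generic [4, 9].

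Now let $\mathscr S^t\subset\mathbb R^n$, $t>0$, be MPSiC feasible sets. Their defining functions, and the number of these, may depend on $t$ in any way. An *approximating sequence* is a convergent sequence $x^\nu\in\mathscr S^{t_\nu}$ with $t_\nu\to0$.

**Definition 3.2** (Admissible regularization). The family $\mathscr S^t$ is *admissible at* $\bar x\in\mathscr M$ if there is an open neighborhood $U$ of $\bar x$ such that MPCC-LICQ holds on $\mathscr M\cap U$ and the following conditions are satisfied.

**R1** (Approximation). Every limit $x\in U$ of an approximating sequence lies in $\mathscr M$. For small $t$, there are continuous maps $s^t:\mathscr M\cap U\to\mathscr S^t$ which converge uniformly to the identity as $t\to0$.

**R2** (Uniform MPSiC-LICQ). There is $\gamma>0$ such that, for small $t$ and all $x\in\mathscr S^t\cap U$, the active gradients $w_i$ at $x$ are nonzero and satisfy

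$$\Big\|\sum_i\lambda_iw_i\Big\|\ge\gamma\sum_i|\lambda_i|\,\|w_i\|\quad\text{for all real }\lambda_i.$$

**R3** (Convergence). Let $\varphi\in C^1(\mathbb R^n,\mathbb R)$, and let $x^\nu\to x\in U$ be an approximating sequence. If all $x^\nu$ are T-stationary for $\varphi$, then $x$ is C-stationary. If all $x^\nu$ are KKT points, then $x$ is M-stationary.

Let $\mathbb L=\{z\in\mathbb R^2\mid z_1,z_2\ge0,\ z_1z_2=0\}$. An admissible family is *pairwise* if its constraints are obtained by substituting, for each $j$, the pair $(F_{1,j},F_{2,j})$ into a regularization of $\mathbb L$ which is admissible at $(F_{1,j}(\bar x),F_{2,j}(\bar x))$.

If $\mathscr M\subset\mathscr S^t$, the identity serves as $s^t$.

**Example 3.1** (Sign-type regularization). Let MPCC-LICQ hold at $\bar x$. Then the functions $F_{i,j}$, $(i,j)\in\mathscr A(\bar x)$, are part of a local coordinate system. Adding $t$ to each of these coordinates defines a map $s^t$ into $\mathscr M^t$, and R1 follows. Near $\bar x$ and for small $t$, the active gradients of $\mathscr M^t$ are distinct members of the family $DF_{i,j}$, $(i,j)\in\mathscr A(\bar x)$. This gives R2. Condition R3 follows from [8, Theorem 4.2], whose proof uses only the continuity of the objective's differential. The same arguments apply to $\mathbb L$. Thus $\mathscr M^t$ is admissible and pairwise. □

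For the rest of this section, let $\mathscr S^t$ be admissible, and let $x^\nu\to x\in U$ be an approximating sequence. By R2, there are at most $n$ active gradients at $x^\nu$. After passing to a subsequence, there are $l$ inner normals and $d$ biactive sign constraints for every $\nu$. We renumber the latter as $1,\dots,d$. Along a further subsequence,

$$\frac{n_i}{\|n_i\|}\to e_i,\qquad \frac{DH_m(x^\nu)}{\|DH_m(x^\nu)\|}\to u_m,\qquad \frac{DG_m(x^\nu)}{\|DG_m(x^\nu)\|}\to v_m.$$

We call $e_1,\dots,e_l,u_1,v_1,\dots,u_d,v_d$ a *limit frame*. By R2, these vectors are linearly independent.

**Lemma 3.1** (Limit frames). *Let $c=\sum_i\mu_ie_i+\sum_m(\alpha_mu_m+\beta_mv_m)$ with all $\mu_i\ge0$.*

a) *If $\alpha_m\beta_m\ge0$ for all $m$, then $c\in N^C(x)$.*

b) *If $\alpha_m\beta_m=0$ for all $m$, then $c\in N^M(x)$.*

*In particular, all vectors of the frame lie in $N^W(x)$.*

*Proof.* Both cones are closed. We may therefore assume that all $\mu_i>0$, that all $\alpha_m\beta_m>0$ in a), and that exactly one of $\alpha_m,\beta_m$ is nonzero for each $m$ in b). Let $n'$ be the number of nonzero coefficients.

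First, let $n'=n$. Then the frame is a basis, and $d=0$ in case b). For large $\nu$, the coefficients of $c$ with respect to the corresponding basis at $x^\nu$ have the same signs. Hence R3 applies to $\varphi(z)=cz$.

Now let $n'<n$. By MPSiC-LICQ, the functions active at $x^\nu$ are part of a local coordinate system. We can thus choose $y^\nu\ne x$, arbitrarily close to $x^\nu$, at which the $n'$ functions with nonzero coefficients still vanish. In case b), we also arrange that $\alpha_mG_m(y^\nu)<0$ if $\alpha_m\ne0$, and that $\beta_mH_m(y^\nu)<0$ if $\beta_m\ne0$. Then $y^\nu\in\mathscr S^{t_\nu}$.

Form $c^\nu$ from the corresponding normalized gradients at $y^\nu$, using the coefficients of $c$. If $y^\nu$ is close enough to $x^\nu$, then $y^\nu\to x$ and $c^\nu\to c$. For any objective with differential $c^\nu$ at $y^\nu$, this point is T-stationary in case a) and a KKT point in case b).

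It remains to find one objective for all $\nu$. Pass to a subsequence such that $r_\nu=\|y^\nu-x\|$ satisfies $r_{\nu+1}\le r_\nu/4$. Let $\chi$ be a smooth function supported in the ball of radius $1/2$ around the origin, with $\chi(0)=1$. Put

$$\varphi(z)=cz+\sum_\nu\chi\Big(\frac{z-y^\nu}{r_\nu}\Big)(c^\nu-c)(z-y^\nu).$$

The summands have disjoint supports which avoid $x$, and their $C^1$ norms tend to zero. Hence $\varphi\in C^1$, $D\varphi(y^\nu)=c^\nu$, and $D\varphi(x)=c$. The assertions follow from R3. □

The next lemma uses the fact that a biactive sign constraint admits both $u_m$ and $-u_m$ in Lemma 3.1 b).

**Lemma 3.2** (Sign rule). *Let the points $x^\nu$ be W-stationary, with biactive multipliers $\zeta^\nu$, for a function $\varphi$ which is $C^1$ near $x$. Then $c=D\varphi(x)$ lies in $N^W(x)$. Let $j\in a_{00}(x)$ satisfy $\rho_{1,j}(c)\rho_{2,j}(c)>0$.*

a) *If $\rho_j(u_m)\ne0$ or $\rho_j(v_m)\ne0$, then $\zeta^\nu_{H,m}\zeta^\nu_{G,m}>0$ for all large $\nu$.*

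b) *If $\rho_{1,j}(c),\rho_{2,j}(c)<0$, then an index $m$ as in a) exists.*

*Proof.* The frame is linearly independent. Hence the coefficients of $D\varphi(x^\nu)$ with respect to the normalized gradients converge, and

$$c=\sum_i\mu_ie_i+\sum_m(\alpha_mu_m+\beta_mv_m),\qquad\mu_i\ge0.$$

By Lemma 3.1, $c\in N^W(x)$.

a) By symmetry, let $\rho_j(u_m)\ne0$. Both $u_m$ and $-u_m$ lie in $N^M(x)$, so one component of $\rho_j(u_m)$ vanishes. By symmetry again, let $\rho_j(u_m)=(\lambda,0)$ with $\lambda\ne0$.

Let $w$ be any frame vector other than $u_m$ and $v_m$. By Lemma 3.1, $w+su_m\in N^C(x)$ for all $s\in\mathbb R$. Thus

$$(\rho_{1,j}(w)+s\lambda)\,\rho_{2,j}(w)\ge0\quad\text{for all }s\in\mathbb R,$$

which forces $\rho_{2,j}(w)=0$. Since $\rho_{2,j}(c)\ne0$, it follows that $\rho_{2,j}(v_m)\ne0$.

Repeating the argument with $v_m$ in place of $u_m$, we get $\rho_j(v_m)=(0,\lambda')$ with $\lambda'\neq0$, and $\rho_{1,j}(w)=0$ for all other frame vectors $w$. Therefore

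$$\rho_j(c)=(\alpha_m\lambda,\ \beta_m\lambda').$$

Lemma 3.1 a) gives $u_m+v_m\in N^C(x)$, so $\lambda\lambda'>0$. Consequently, $\alpha_m\beta_m>0$, and the assertion follows.

b) If there is no such index, then $\rho_j(c)=\rho_j(\sum_i\mu_ie_i)$. Since $\sum_i\mu_ie_i\in N^M(x)$, the two components cannot both be negative. □

## 4. Simultaneously Biactive Sign Constraints

Let $Q=[-1,1]^p$. We call a subset of $Q$ *spanning* if it meets two opposite facets. Lebesgue's covering theorem [2, Chapter IV] states that, if $Q$ is covered by finitely many closed sets none of which is spanning, then some point lies in $p+1$ of them. The same holds for finite open covers, since these can be shrunk to closed ones. We need the following well-known consequence and include its derivation.

**Lemma 4.1** (Spanning fibers). *Let $P$ be a compact polyhedron of dimension less than $p$, and let $\Psi:Q\to P$ be continuous. Then some fiber of $\Psi$ contains a connected spanning set.*

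*Proof.* Suppose not, and fix $w\in P$. Each component of the compact set $\Psi^{-1}(w)$ is the intersection of the relatively open and closed sets containing it. By compactness, one of these sets misses all facets which the component misses. Hence $\Psi^{-1}(w)$ is a finite disjoint union of compact non-spanning sets.

Enlarge these to disjoint open non-spanning subsets of $Q$. Their union contains $\Psi^{-1}(W_w)$ for some open neighborhood $W_w$ of $w$.

Since $\dim P<p$, the cover $\{W_w\}$ has a finite open refinement in which each point lies in at most $p$ sets. The preimage of each of these sets is a finite disjoint union of open non-spanning sets. Together, the latter cover $Q$, and each point lies in at most $p$ of them. This contradicts Lebesgue's theorem. □

**Theorem 4.1** (Simultaneous biactivity). *Let $\mathscr S^t$ be admissible at $\bar x$, and let $p=|a_{00}(\bar x)|\ge1$. For every neighborhood $V$ of $\bar x$ and all sufficiently small $t$, there is a point of $\mathscr S^t\cap V$ at which at least $p$ sign constraints are biactive.*

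*Proof.* Let $a_{00}(\bar x)=\{1,\dots,p\}$. Complete the functions $F_{i,j}$, $(i,j)\in\mathscr A(\bar x)$, to local coordinates centered at $\bar x$, and divide all coordinates by a small $\delta>0$. We denote the result by $z$, so that $z_{i,j}=F_{i,j}/\delta$. We take $\delta$ so small that the closed ball $B=\{\|z\|\le4p\}$ lies in the chart and in $U\cap V$, and that the remaining functions $F_{i,j}$ are positive on $B$.

For $q\in Q$, let $\iota(q)\in\mathscr M$ be the point with

$$z_{1,j}=\max\{q_j,0\},\qquad z_{2,j}=\max\{-q_j,0\},\qquad j=1,\dots,p,$$

and all other coordinates zero. Put $\Gamma^t=s^t\circ\iota:Q\to\mathscr S^t$. For $j=1,\dots,p$, we use the test objective

$$\varphi_j(z)=-z_{1,j}-z_{2,j}+\frac{\|z\|^2}{2p}.$$

On $\partial B$ we have $\varphi_j\ge(8-4\sqrt2)p>2$. Further, $\varphi_j(\iota(q))\le\frac12-|q_j|$, and $\varphi_j\ge0$ at all points of $\mathscr M\cap B$ with $z_{1,j}=z_{2,j}$. By R1, for small $t$ and all $j$,

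$$\Gamma^t(Q)\subset B\cap\{\varphi_j\le1\}, \tag{4.1}$$

$$\varphi_j<-\tfrac14\ \text{ and }\ \pm(z_{1,j}-z_{2,j})>0\quad\text{at }\Gamma^t(q)\text{ if }q_j=\pm1, \tag{4.2}$$

$$z_{1,j}\ne z_{2,j}\quad\text{on }\mathscr S^t\cap B\cap\{\varphi_j\le-\tfrac14\}. \tag{4.3}$$

The proof proceeds in three steps.

**Step 1:** We show that, for small $t$, no branch of $\mathscr S^t$ has a KKT point of $\varphi_j$ in $B\cap\{-\frac14\le\varphi_j\le1\}$.

Otherwise, there is an approximating sequence of such points. By Lemmas 2.1 and 3.2, its limit is W-stationary for $\varphi_j$ on $\mathscr M$. At such a point, the partial derivative of $\varphi_j$ with respect to every nonzero coordinate vanishes. So either $z=0$, or the only nonzero coordinate is $z_{1,j}=p$ or $z_{2,j}=p$. In the latter cases, $\varphi_j=-p/2<-\frac14$.

The limit is therefore $\bar x$, where both multipliers of the pair $j$ equal $-1/\delta$. By Lemma 3.2 b) and a), some biactive sign constraint satisfies $\zeta^\nu_{H,m}\zeta^\nu_{G,m}>0$ along a subsequence. This contradicts Lemma 2.1.

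**Step 2:** We show that, for small $t$, the map $\Gamma^t$ sends no connected spanning set into a single branch.

Let $X$ be a branch, fix $j$, and put $X_c=X\cap B\cap\{\varphi_j\le c\}$. The set $X_1$ is compact and lies in the interior of $B$. Let $K=X_1\cap\{\varphi_j\ge-\frac14\}$, and write all constraints of $X$ in the form $h\ge0$.

By Step 1, LICQ, and Gordan's theorem, each point of $K$ admits a vector $\xi$ with $D\varphi_j\,\xi<0$ and $Dh\,\xi>0$ for all active $h$. On a neighborhood of that point inside $B$, these inequalities persist and the other constraints stay inactive. We cover $K$ by finitely many such neighborhoods and add the vectors with nonnegative smooth cutoff functions whose sum is positive on $K$.

This gives a compactly supported vector field $\xi$ with $D\varphi_j\,\xi\le0$ everywhere and $D\varphi_j\,\xi<0$ on $K$. At each point of $X$, either $\xi=0$, or $Dh\,\xi>0$ for all active $h$. Hence the forward flow $\Phi$ of $\xi$ preserves $X_1$ and $X_{-1/4}$. Since $K$ is compact, $\Phi_T(X_1)\subset X_{-1/4}$ for large $T$.

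Suppose that a connected set $C\subset Q$ meets both facets $q_j=\pm1$ and that $\Gamma^t(C)\subset X$. By (4.1), the connected set $\Phi_T(\Gamma^t(C))$ lies in $X_{-1/4}$. By (4.2), the trajectories coming from the two facets stay in $X_{-1/4}$ all the time. By (4.3), they keep their opposite signs of $z_{1,j}-z_{2,j}$. Hence this function vanishes somewhere on $\Phi_T(\Gamma^t(C))$, contradicting (4.3).

**Step 3:** We show that $\Gamma^t(Q)$ contains a point with at least $p$ biactive sign constraints.

Fix a small $t$, let $k$ be the number of sign constraints of $\mathscr S^t$, and put $\psi_m=(H_m-G_m)\circ\Gamma^t$. Suppose that at most $p-1$ of these functions vanish at any point of $Q$. By compactness, there is $\varepsilon>0$ such that, at any point of $Q$, at most $p-1$ of them satisfy $|\psi_m|<\varepsilon$. Define

$$\Psi_m=\max\{-1,\min\{1,\psi_m/\varepsilon\}\},\qquad m=1,\dots,k.$$

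Then $\Psi$ maps $Q$ into the union of the faces of $[-1,1]^k$ of dimension at most $p-1$. For $k=0$, this union is a point.

On a fiber of $\Psi$, each $\psi_m$ has constant sign. By (2.1), $\Gamma^t$ maps the fiber into a single branch. Lemma 4.1 now contradicts Step 2. □

**Corollary 4.1** (No aggregation). *In the situation of Theorem 4.1, for small $t$, the description of $\mathscr S^t$ contains at least $p$ sign constraints. Moreover, at least $2^p$ connected components of the strictly feasible set $\{x\mid g_i(x)>0,\ H_m(x)G_m(x)<0\text{ for all }i,m\}$ meet $V$.*

*Proof.* The first assertion is immediate. For the second, we may take $V$ open. By MPSiC-LICQ, strictly feasible points arbitrarily close to the point from Theorem 4.1 realize all sign patterns of its biactive functions $H_m$. These signs are constant on each component of the strictly feasible set. □

## 5. Bifurcation of Minimizers

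Theorem 4.1 provides $3^p$ pieces with a common point. For our main result, we show that each of them carries its own T-stationary point.

**Theorem 5.1** (Lower bounds). *Let $\bar x$ be a strict local minimizer of MPCC with MPCC-LICQ and positive biactive multipliers, for instance a nondegenerate minimizer. Let $p=|a_{00}(\bar x)|\ge1$, and let $\mathscr S^t$ be admissible at $\bar x$. Assume that*

$$\kappa-p\le1\qquad\text{or}\qquad\mathscr S^t\text{ is pairwise}.$$

*Let $V$ be a neighborhood of $\bar x$. Then, for all sufficiently small $t$, the problem of minimizing $f$ on $\mathscr S^t$ has in $V$*

a) *at least $2^p$ local minimizers without biactive sign constraints,*

b) *for each $i=1,\dots,p$, at least $\binom pi2^{p-i}$ T-stationary points which have exactly $i$ biactive sign constraints and are not local minimizers.*

*Altogether, it has at least $3^p$ T-stationary points in $V$.*

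*Proof.* We again proceed in three steps.

**Step 1:** We construct the candidates.

By Theorem 4.1, there are points $z^t\in\mathscr S^t$ with $z^t\to\bar x$ at which at least $p$ sign constraints are biactive. We number $p$ of them as $1,\dots,p$. For $m>p$, we fix $\tau_m\in\{-1,1\}$ such that $\operatorname{sign}(H_m(z^t)-G_m(z^t))\in\{0,\tau_m\}$. Every choice of $(\tau_1,\dots,\tau_p)\in\{-1,0,1\}^p$ then gives a piece $\mathscr S^t_\tau$ containing $z^t$.

Let $B\subset U\cap V$ be a closed ball around $\bar x$ such that $\bar x$ is the only global minimizer of $f$ on $\mathscr M\cap B$. Let $x^t_\tau$ minimize $f$ on the nonempty compact set $\mathscr S^t_\tau\cap B$. We have $f(x^t_\tau)\le f(z^t)\to f(\bar x)$, so R1 implies $x^t_\tau\to\bar x$.

For small $t$, the point $x^t_\tau$ is thus interior to $B$. By Lemma 2.1, it is a KKT point of its piece and W-stationary on $\mathscr S^t$.

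**Step 2:** We show that, for small $t$, the multipliers of $x^t_\tau$ satisfy

$$\zeta_{H,m}\zeta_{G,m}>0\quad\text{for all }m\in b(x^t_\tau). \tag{5.1}$$

Otherwise, there is an approximating sequence $x^\nu\to\bar x$ of such points, with a limit frame and an index $m$ for which $\zeta^\nu_{H,m}\zeta^\nu_{G,m}\le0$ for all $\nu$. All biactive multipliers of $\bar x$ are positive. Hence Lemma 3.2 a) yields

$$\rho_j(u_m)=\rho_j(v_m)=0\quad\text{for all }j\in a_{00}(\bar x). \tag{5.2}$$

The linearly independent vectors $u_m,v_m$ therefore lie in the span of the active gradients of the non-biactive pairs. This span has dimension $\kappa-p$, so we have a contradiction if $\kappa-p\le1$.

Now let $\mathscr S^t$ be pairwise. Along a subsequence, the sign constraint $m$ belongs to the same pair $j$. The points $(F_{1,j}(x^\nu),F_{2,j}(x^\nu))$ form an approximating sequence for the corresponding regularization of $\mathbb L$, and they have a biactive sign constraint. By Lemma 3.1, applied in the plane, the space $N^W$ of $\mathbb L$ at their limit is two-dimensional. Hence $j\in a_{00}(\bar x)$. By the chain rule and MPCC-LICQ, $u_m$ is a unit vector in the span of $DF_{1,j}(\bar x)$ and $DF_{2,j}(\bar x)$. This contradicts (5.2).

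**Step 3:** We count the candidates.

By (5.1), each $x^t_\tau$ is T-stationary. Comparing (5.1) with Lemma 2.1, we get

$$b(x^t_\tau)=\{m\mid\tau_m=0\}.$$

By (2.1), $\operatorname{sign}(H_m-G_m)=\tau_m$ at $x^t_\tau$ for all $m$. The $3^p$ points are therefore distinct, and $\binom pi2^{p-i}$ of them have exactly $i$ biactive sign constraints.

If $i=0$, then $\mathscr S^t$ coincides with $\mathscr S^t_\tau$ near $x^t_\tau$, so this point is a local minimizer on $\mathscr S^t$. If $i\ge1$, then (5.1) shows that it is not a KKT point on $\mathscr S^t$, and hence not a local minimizer. □

The point with $p$ biactive sign constraints has T-index at least $p$ whenever it is nondegenerate. Under the assumptions of Theorem 5.1, the biactive index shift found in [8] is thus forced as well.

**Example 5.1** (Exponential bifurcation). We take $\kappa$ copies of [8, Example 4.2]:

$$\min_x\ \sum_{i=1}^{2\kappa}(x_i+1)^2\quad\text{s.t.}\quad(x_{2j-1},x_{2j})\in\mathbb L,\quad j=1,\dots,\kappa.$$

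The origin is the only C-stationary point. It is a nondegenerate minimizer with $p=\kappa$. For small $t$, every regularization which is admissible at the origin has at least $2^\kappa$ local minimizers, however it couples the variables. □

Next, we show that the bounds are attained. The implicit function theorem does apply to the sign-type regularization once the active constraints are fixed, cf. the discussion at the end of [8]. The argument also covers saddle points of MPCC.

**Theorem 5.2** (Exact count for the sign-type regularization). *Let $\bar x$ be a nondegenerate C-stationary point of MPCC with NDC4 and C-index $c$. Let $p^+$ and $p^-$ be the numbers of its biactive pairs with positive and negative multipliers, respectively. Then there is a neighborhood of $\bar x$ in which, for all sufficiently small $t$, $f$ has exactly $3^{p^+}$ T-stationary points on $\mathscr M^t$, all nondegenerate. For $i=0,\dots,p^+$, exactly $\binom{p^+}{i}2^{p^+-i}$ of them have $p^-+i$ biactive sign constraints, and their T-index is $c+i$.*

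*Proof.* Near $\bar x$ and for small $t$, we have $F_{i,j}>t$ for $(i,j)\notin\mathscr A(\bar x)$. A T-stationary point $x$ near $\bar x$ therefore satisfies

$$Df(x)=\sum_{(i,j)\in\mathscr A(\bar x)}\lambda_{i,j}DF_{i,j}(x), \tag{5.3}$$

where $\lambda_{i,j}=0$ unless $F_{i,j}(x)=\pm t$. By MPCC-LICQ, $\lambda$ is close to the multiplier vector $\bar\rho$ of $\bar x$. No entry of $\bar\rho$ vanishes, so $\lambda$ and $\bar\rho$ have the same signs. Hence

$$F_{i,j}(x)=t\,\varepsilon_{i,j},\qquad\varepsilon_{i,j}\in\{-1,1\},\qquad(i,j)\in\mathscr A(\bar x). \tag{5.4}$$

Given (5.3), (5.4), and these signs, feasibility and T-stationarity are equivalent to the following rules:

- If $j$ is non-biactive, then $\varepsilon_{i,j}=-\operatorname{sign}\bar\rho_{i,j}$.
- If $j$ is biactive with negative multipliers, then $(\varepsilon_{1,j},\varepsilon_{2,j})=(1,1)$.
- If $j$ is biactive with positive multipliers, then $(\varepsilon_{1,j},\varepsilon_{2,j})$ is $(1,1)$, $(1,-1)$, or $(-1,1)$.

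This leaves $3^{p^+}$ choices of $\varepsilon$. For each of them, $(\bar x,\bar\rho)$ solves (5.3)–(5.4) at $t=0$. By nondegeneracy, the Jacobian with respect to $(x,\lambda)$ is nonsingular there. The implicit function theorem gives exactly one nearby solution for each small $t$. By (5.4), different choices give different points if $t>0$.

At these points, the active gradients are all the $DF_{i,j}$, $(i,j)\in\mathscr A(\bar x)$. Tangent spaces and Hessians converge to those of $\bar x$. So the restricted Hessians are nonsingular and have the same number of negative eigenvalues as at $\bar x$. Finally, a sign constraint is biactive exactly if its pair is biactive at $\bar x$ and $(1,1)$ is chosen. □

For a minimizer, we have $p^+=p$ and $c=0$. Under nondegeneracy and NDC4, the sign-type regularization thus attains every bound in Theorem 5.1.

Step 2 of the proof of Theorem 5.1 leaves one way to avoid bifurcation: both gradients of a sign constraint may turn into the directions of two non-biactive pairs. The next example shows that this can happen.

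**Example 5.2** (No bifurcation with two non-biactive pairs). Let $n=4$ and $\kappa=3$. We consider

$$\min\ f=x_1+x_2+\tfrac14(y_1-y_2)\quad\text{s.t.}\quad(x_1,x_2),\ (y_1,1),\ (y_2,1)\in\mathbb L.$$

The origin is a nondegenerate minimizer with NDC4, $p=1$, and $\kappa-p=2$.

For $i\in\{1,2\}$, let $i'$ be the other index. We use the scaled variables $X_i=x_i/t^2$ and $Y_i=y_i/t^2$, and put

$$\theta(s)=\min\{s,0\}^3+\max\{s-1/t,0\}^3,\qquad d_i=\max\{2-X_i-3tX_{i'},0\},$$

$$g_i=1-Y_i^2-d_i^3,\qquad P_i=Y_i+\theta(X_i).$$

The functions $g_i$ and $P_i$ are $C^2$. Let

$$\mathscr S^t=\{g_1\ge0,\ g_2\ge0,\ P_1\cdot P_2\le0\}.$$

We claim that this family is admissible with $U=\mathbb R^4$, and that $f$ has exactly one T-stationary point on $\mathscr S^t$ for small $t$.

For small $t$, feasible points have the following properties.

(i) $|Y_i|\le1$ and $X_i\ge1-3tX_{i'}$. This follows from $g_i\ge0$.

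(ii) If $X_i>1/t$, then $d_i=0$. Indeed, (i) gives $X_i+3tX_{i'}\ge(1-9t^2)X_i>2$.

(iii) If $P_i=0$, then $-1\le X_i\le1/t+1$ and $\theta'(X_i)=3|Y_i|^{2/3}\le3$.

(iv) If $P_i=0$, $\theta'(X_i)>0$, and $P_{i'}\ge0$, then $d_{i'}=0$.

To prove (iv), note that $X_i>1/t$ or $-1\le X_i<0$. In the first case, $P_{i'}\ge0$ gives $X_{i'}\ge-1$. In the second case, (i) gives $X_{i'}>1/(3t)$. In both cases, $X_{i'}+3tX_i>2$.

*Condition R1.* By (i), limits of approximating sequences satisfy $y=0$ and $x\ge0$. If $x_1,x_2>t+t^2$, then $P_1,P_2>0$, which is infeasible. So all limits lie in $\mathscr M$. As $s^t$, we take the translation of $x_1$ and $x_2$ by $2t^2$. At the image of a point of $\mathscr M$, we have $g_1=g_2=1$ and $P_1P_2=0$.

*Condition R2.* We differentiate with respect to the scaled variables. In the block $(X_i,Y_i)$,

$$Dg_i=(3d_i^2,\,-2Y_i),\qquad DP_i=(\theta'(X_i),\,1).$$

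The only further entry is $\partial g_i/\partial X_{i'}=9td_i^2=O(t)$. The norms of the active gradients are bounded above and away from zero.

Suppose that $g_i=P_i=0$. The determinant of the block is $3d_i^2+6Y_i|Y_i|^{2/3}$. If $X_i\le1/t$, then $Y_i\ge0$, and the determinant is at least $3(d_i^3+Y_i^2)=3$. If $X_i>1/t$, then $d_i=0$ and $Y_i=-1$, and it equals $-6$. This proves R2.

*Condition R3.* At a T-stationary point of $\varphi$, we have

$$\frac{\partial\varphi}{\partial x_i}=3\mu_id_i^2+\lambda_i\theta'(X_i)+9t\mu_{i'}d_{i'}^2,\qquad\frac{\partial\varphi}{\partial y_i}=-2\mu_iY_i+\lambda_i. \tag{5.5}$$

Here $\mu_i\ge0$ and $\lambda_i$ are the rescaled multipliers of $g_i$ and $P_i$, set to zero for inactive functions. By R2, they are bounded along approximating sequences.

If $x_i>0$ in the limit, then (ii) and (iii) give $\partial\varphi/\partial x_i=0$ there. So the limit is W-stationary.

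Suppose that $\partial\varphi/\partial x_i<0$ in the limit. Then eventually $\lambda_i<0$ and $\theta'(X_i)>0$. This requires $P_i=0$, $P_{i'}\ge0$, and $\lambda_{i'}\le0$. At a KKT point, it even requires $\lambda_{i'}=0$. By (iv), $d_{i'}=0$. Hence $\partial\varphi/\partial x_{i'}\le0$ in the limit, with equality for KKT points. This proves R3.

*T-stationary points of $f$.* We use (5.5) with $\varphi=f$. The multipliers are bounded uniformly in $t$.

Suppose that $X_i>1/t$. By (ii), (iii), and the first equation, $P_i=0$ and $\lambda_i\ge\frac13-O(t)$. Then $Y_i<0$, and the second equation gives $\partial f/\partial y_i\ge\frac13-O(t)$, which is false. Hence $X_1,X_2\le1/t$, and (i) yields $X_1,X_2\ge-2$.

The first equation requires $d_i>0$ or $X_i<0$. In either case, $X_i<3$. Then (i) gives $X_i>0$ for both $i$. Consequently, $P_i=Y_i$ and $\theta'(X_i)=0$, and the first equations yield

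$$3\mu_id_i^2=\frac1{1+3t},\qquad i=1,2. \tag{5.6}$$

By the second equations, either $Y_1<0$, or $Y_1=0$ and $\lambda_1=\frac14$. Likewise, either $Y_2>0$, or $Y_2=0$ and $\lambda_2=-\frac14$. Each of the three combinations with $Y_1Y_2=0$ violates the sign conditions of Definition 2.1. Thus $Y_1<0<Y_2$ and $2\mu_i|Y_i|=\frac14$. Together with (5.6), we obtain

$$|Y_i|=\tfrac38(1+3t)\,d_i^2,\qquad Y_i^2+d_i^3=1.$$

These equations have a unique solution $d_1=d_2=d\in(0,1)$. It determines $Y_1$, $Y_2$, and $X_1=X_2=(2-d)/(1+3t)$.

Conversely, this point is feasible and satisfies the KKT conditions. It is a local minimizer, since $f$ is linear, the functions $g_i$ are concave, and the sign constraint is inactive. Hence $\kappa-p\le1$ cannot be replaced by $\kappa-p\le2$ in Theorem 5.1. □

We close with the role of the other assumptions. The Scholtes regularization satisfies R1, R2, and the first half of R3, and it has no sign constraints. It has a single KKT point near a nondegenerate minimizer with NDC4 [9, Theorem 2]. So M-stationarity of the limits cannot be dropped from Theorems 4.1 and 5.1. Neither can R2, since $\mathscr M$ itself, described by the inequalities $F_{1,j}\ge0$, $F_{2,j}\ge0$, and $-F_{1,j}F_{2,j}\ge0$, satisfies R1 and R3. We leave open whether the uniformity in R2, or the first half of R3, can be dispensed with. Regularizations with auxiliary variables or a modified objective are not covered by our results.
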